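\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\ep}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ord}{\operatorname{ord}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\begin{document}
\title{The KLR-relation with coefficients of opposite signs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Given the law of $Y$, we ask for which $\theta$ there exists an $X$ such that independent
samples of size $n\geq 3$ from $X$ and $Y$ satisfy
\[
E\{\bar X-\theta\bar Y\,|\,X_1-\bar X+Y_1-\bar Y,\ldots,X_n-\bar X+Y_n-\bar Y\}={\rm const}.
\]
For a bounded non-degenerate $Y$ the answer is $\theta=0,1/d,2/d,\ldots$, where $d$ is the
greatest common divisor of the multiplicities of the complex zeros of its characteristic
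function. This is a special case of a criterion for several samples and coefficients of any
signs, valid when the exponential tilts of the given laws have bounded variances.

If $Y$ has at most Poisson tails, solvability for one irrational $\theta$ implies
solvability for all $\theta\geq 0$. This happens iff the characteristic function has no
complex zeros, and $Y$ need not be infinitely divisible. Both growth conditions are shown
to be sharp.
\end{abstract}

\section{Introduction and two ancillary lemmas}

Let $X_1,\ldots,X_n$ and $Y_1,\ldots,Y_n$, $n\geq 3$, be independent samples from $X$ and
$Y$, with sample means $\bar X$ and $\bar Y$. By the KLR-theorem (Kagan {\it et al.}\ (1965)),
only for a Gaussian $X$ is the regression of $\bar X$ on the residuals $X_j-\bar X$ constant.
Kagan (2019) introduced the two-sample relation
\be\label{two}
E\{a\bar X+b\bar Y\,|\,X_1-\bar X+Y_1-\bar Y,\ldots,X_n-\bar X+Y_n-\bar Y\}={\rm const}.
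\ee
Assuming finite variances, he proved that for $ab>0$ both laws must be Gaussian. For $a=-b$
and non-vanishing characteristic functions he proved that, after centering, \eqref{two}
holds iff the two laws differ by a (possibly degenerate) Gaussian component.

Put $\theta=-b/a$. For $\theta<0$, then, only a Gaussian $Y$ can occur in \eqref{two}, while
for $\theta=1$ any $Y$ can. We ask what happens for the other ratios: {\it given $Y$, for
which $\theta$ can \eqref{two} be solved for $X$?} Theorem 1 answers this for a class
containing all bounded and all strongly log-concave laws. Theorem 2 settles the irrational
ratios for laws with at most Poisson tails. In both cases the answer depends only on the
multiplicities of the complex zeros of the characteristic function. Theorem 3 shows that
neither growth condition can be relaxed.

It is no harder to work with several given variables $Y^{(1)},\ldots,Y^{(m)}$.
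{\it Throughout, $n\geq 3$ and the moment generating functions (mgf)
$\Phi_k(z)=E\exp(zY^{(k)})$ are entire.} Take independent samples of size $n$ from
$X,Y^{(1)},\ldots,Y^{(m)}$, set $Z_j=X_j+\sum_kY_j^{(k)}$, and for real
$\theta_1,\ldots,\theta_m$ consider
\be\label{rel}
E\Big\{\bar X-\sum_{k=1}^m\theta_k\bar Y^{(k)}\,\Big|\,Z_1-\bar Z,\ldots,Z_n-\bar Z\Big\}
={\rm const}.
\ee
We call \eqref{rel} {\it solvable} if it holds for some $X$ with $E|X|<\infty$. For real $s$
put $K_k(s)=\log\Phi_k(s)$, and let $\ord_\zeta\Phi_k\geq 0$ be the multiplicity of $\zeta$
as a zero of $\Phi_k$. When $m=1$ we write $Y,\theta,\Phi_Y,K_Y$. Degenerate laws count as
Gaussian, and $C$ denotes positive constants that may change from line to line.

The first lemma extends the computation in Kagan (2019).

\begin{lemma}
The relation \eqref{rel} holds iff for some real $c,\mu$
\be\label{sol}
E\,e^{sX}=\exp\Big\{\sum_k\theta_kK_k(s)+cs^2/2+\mu s\Big\},\qquad s\in\mathbb R.
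\ee
If \eqref{rel} is solvable, then
\be\label{zeros}
\sum_k\theta_k\ord_\zeta\Phi_k\in\{0,1,2,\ldots\}\quad\mbox{for every }\zeta\in\mathbb C.
\ee
\end{lemma}
{\it Proof of Lemma 1}. Center all the variables and put $K=\sum\theta_kK_k$, a function
analytic near the real line. Let $f_X,f_Z$ be the characteristic functions of $X_j,Z_j$. The
relation \eqref{rel} means that
\be\label{four}
E\Big[\Big(\bar X-\sum_k\theta_k\bar Y^{(k)}\Big)\exp\Big(i\sum_j\tau_jZ_j\Big)\Big]=0
\quad\mbox{whenever }\sum_j\tau_j=0.
\ee
For small $\tau_j$ this expectation equals $(in)^{-1}\prod_jf_Z(\tau_j)\sum_jg(\tau_j)$,
where $g(t)$ is the derivative of $\log f_X(t)-K(it)$. Since $g$ is continuous, $g(0)=0$ and
$n\geq 3$, Cauchy's equation gives $g(t)=-ct$ near $0$. Here $c$ is real because
$g(-t)=-\overline{g(t)}$. Thus $f_X(t)=\exp\{K(it)-ct^2/2\}$ near $0$.

A characteristic function analytic near $0$ is represented by its Fourier integral in a
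horizontal strip whose boundary points on the imaginary axis, if any, are singular (Lukacs
(1970), Theorem 7.1.1). As $K$ is analytic along the whole real line, the strip is the
plane, and \eqref{sol} follows. Conversely, \eqref{sol} gives \eqref{four} for small
$\tau_j$, and then for all $\tau_j$ by analyticity.

Finally, by \eqref{sol} the entire function $Ee^{zX}$ has logarithmic derivative
$\sum\theta_k\Phi_k'/\Phi_k+cz+\mu$. Its residue at $\zeta$ is the sum in \eqref{zeros}.
\hfill$\Box$

\medskip
The problem is thus to decide when a Gaussian factor turns $\prod\Phi_k^{\theta_k}$ into an
mgf. (For $m=1$, the $\theta>0$ for which no such factor is needed form the J\o rgensen set
of $Y$; see J\o rgensen (1987).) We shall use the following form of the saddle point method.

\begin{lemma}
Let $\Phi$ be entire and positive on $\mathbb R$, with $\Phi(0)=1$. For real $s$ put
\[
K(s)=\log\Phi(s),\qquad H_s(z)=e^{-zK'(s)}\,\Phi(s+z)/\Phi(s).
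\]
Suppose that $0\leq c'<c$, that $|H_s(it)|\leq e^{c't^2/2}$ for all real $s,t$, and that
\be\label{pos}
\int_{-\infty}^{\infty}H_s(it)e^{-ct^2/2}\,dt>0\quad\mbox{for all real }s.
\ee
Then $\Phi(z)e^{cz^2/2}$ is an mgf.
\end{lemma}
{\it Proof of Lemma 2}. Let $p(x)=(2\pi)^{-1}\int\Phi(it)e^{-ct^2/2-itx}dt$. The bound on
$H_s$ allows one to move the line of integration, so for every real $s$
\[
p(x)=\frac{\Phi(s)e^{cs^2/2-sx}}{2\pi}\int H_s(it)e^{-ct^2/2}e^{it(K'(s)+cs-x)}\,dt.
\]
Hence $p$ decreases faster than any exponential, and by Fourier inversion
$\int e^{zx}p(x)dx=\Phi(z)e^{cz^2/2}$. Letting $t\to 0$ in the bound on $H_s$ gives
$K''\geq -c'$. Therefore every real $x$ has the form $K'(s)+cs$, and $p(x)>0$ by
\eqref{pos}.\hfill$\Box$

\section{The main results}

The number $K_k''(s)$ is the variance of the law of $Y^{(k)}$ tilted by the weight $e^{sy}$.
Assume first that
\be\label{var}
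v_k=\sup_{s\in\mathbb R}K_k''(s)<\infty,\qquad k=1,\ldots,m.
\ee
This holds for bounded variables, for densities $e^{-W}$ with $\inf W''>0$ (by the
Brascamp--Lieb inequality), and for sums of independent variables of these kinds.

\begin{theorem}
Under \eqref{var}, the relation \eqref{rel} is solvable iff \eqref{zeros} holds. In that case
\eqref{sol} defines a solution for every $c\geq 15\sum_k|\theta_k|v_k$.
\end{theorem}
{\it Proof of Theorem 1}. Necessity is in Lemma 1. Assume \eqref{zeros} and put
$V=\sum|\theta_k|v_k$. The case $V=0$ is trivial, so let $V>0$.

By \eqref{zeros}, $\sum\theta_k\Phi_k'/\Phi_k$ is the logarithmic derivative of an entire
function $\Phi$ with $\Phi(0)=1$. On the real line $\Phi=\exp\sum\theta_kK_k$. Fix a real $s$
and define $H_s$ as in Lemma 2. Outside a discrete set,
\[
\log|H_s|=\sum_k\theta_ku_k,\qquad
u_k(z)=\log|\Phi_k(s+z)|-K_k(s)-K_k'(s)\re z.
\]
Since $|\Phi_k(s+z)|\leq\Phi_k(s+\re z)$, we have $u_k(z)\leq v_k(\re z)^2/2$. So the mean
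of the positive part $u_k^+$ over the circle $|z|=r$ is at most $v_kr^2/4$. The same bound
holds for the negative part $u_k^-$, because $u_k$ is subharmonic and $u_k(0)=0$.

Hence, whatever the signs of the $\theta_k$, the mean of $\log^+|H_s|$ over the circle is at
most $Vr^2/4$. The Poisson kernel of the circle of radius $2|z|$ at the point $z$ does not
exceed $3$, and $\log|H_s|$ is subharmonic. This gives, uniformly in $s$,
\be\label{Hs}
|H_s(z)|\leq e^{3V|z|^2},\qquad z\in\mathbb C.
\ee
Write $H_s(z)=1+\sum_{j\geq 2}h_jz^j$. Cauchy's inequality and \eqref{Hs} yield
$|h_{2j}|\leq(3eV/j)^j$. For a standard Gaussian $\xi$, Stirling's formula gives
$E\xi^{2j}\leq\sqrt2\,(2j/e)^j$. The odd part of $H_s$ contributes nothing to the expectation
below, so for $c\geq 15V$
\[
\big|E\,H_s(i\xi/\sqrt c)-1\big|\leq\sqrt2\sum_{j\geq 1}(6V/c)^j\leq\frac{2\sqrt2}{3}<1.
\]
The expectation is real, so \eqref{pos} holds. Lemma 2 with $c'=6V$ and Lemma 1 finish the
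proof.\hfill$\Box$

\begin{corollary}
Let $Y$ be non-Gaussian with $\sup K_Y''<\infty$. Then $\Phi_Y$ has zeros. If $d$ is the
greatest common divisor of their multiplicities, \eqref{two} is solvable iff
$\theta\in\{0,1/d,2/d,\ldots\}$.
\end{corollary}
Indeed, $\Phi_Y$ has order at most $2$, so without zeros it would be Gaussian by Hadamard's
theorem. Since $d$ is an integer combination of finitely many multiplicities, \eqref{zeros}
says that $\theta d$ is a non-negative integer.

The choice $m=2$, $\theta_1=1$, $\theta_2=-1$ gives a result on the decomposition of laws.

\begin{corollary}
Let $U$ and $Y$ satisfy \eqref{var}; for instance, let them be bounded. Then $Y$ is a
component of $U+\xi$ for some Gaussian $\xi$ independent of $U$ iff every zero of $\Phi_Y$ is
a zero of $\Phi_U$ of at least the same multiplicity.
\end{corollary}

The Gaussian factor does change the answer. Let
\be\label{P}
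P(w)=1+w-w^2/10+w^3+w^4.
\ee
Direct multiplication shows that $P^2$ and $P^3$ have positive coefficients. The bounded
variable with generating function $P^2(w)/P^2(1)$ has no convolution square root, yet for it
\eqref{two} is solvable with $\theta=1/2$.

Producing positivity by multiplication is an old idea. Fekete and P\'olya (1912) proved that
if a polynomial is positive on $[0,\infty)$, its product with $e^{\lambda w}$ has non-negative
coefficients for large $\lambda$. Continuous versions were studied by Diamond and Ess\'en
(1978) and by Katkova and Vishnyakova (2001); the latter assume a signed density that is
non-negative near both ends of a half-line. Closest to Theorem 1 is a construction of Bobkov
{\it et al.}\ (2023). Using Gaussian factors, they obtain characteristic functions with
prescribed zeros $\pm z_j,\pm\bar z_j$, provided $|\arg z_j|\leq\pi/8$ and
$\sum|z_j|^{-2}<\infty$. Theorem 1 needs no assumption on signs, and no angular or
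summability assumption on the zeros, beyond what \eqref{var} itself implies.

\medskip
We next take $m=1$ and allow much heavier tails. Say that $Y$ has {\it at most Poisson tails}
if for some constants $C,B$
\be\label{poi}
K_Y(s)\leq Ce^{B|s|},\qquad s\in\mathbb R.
\ee
Equivalently, $\Pr(|Y|>x)\leq\exp(-\ep x\log x)$ for some $\ep>0$ and all large $x$.

\begin{theorem}
If $Y$ has at most Poisson tails, the following are equivalent:\\
(i) \eqref{two} is solvable for some irrational $\theta$;\\
(ii) \eqref{two} is solvable for every $\theta\geq 0$;\\
(iii) $\Phi_Y$ has no zeros in $\mathbb C$.
\end{theorem}

Proving a conjecture of Linnik, Ostrovskii (1962) showed that (iii) together with
$\log^+K_Y(s)=o(|s|)$ forces $Y$ to be Gaussian; see Eremenko and Fryntov (2021) for a short
proof and a stable version. For such tails, therefore, an irrational ratio makes \eqref{two} a
characterization of the Gaussian law again. The Poisson law shows that Ostrovskii's theorem
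stops short of \eqref{poi}. Theorem 2 says what replaces it at this critical growth: every
positive power of a zero-free mgf is an mgf up to a Gaussian factor.

Such laws need not be infinitely divisible, as an example of the type found by L\'evy (1937)
shows. With $P$ from \eqref{P}, the series $\exp\{wP(w)\}$ has non-negative coefficients,
because so do the powers $(wP)^k$, $k\geq 2$, and the term $w^3$ of $(wP)^2/2$ outweighs
$-w^3/10$. The corresponding law satisfies \eqref{poi} and (iii). Its L\'evy--Khinchin
measure is negative at the point $3$, and adding a Gaussian variable does not change that.

\medskip\noindent
{\it Proof of Theorem 2}. Clearly (ii) implies (i), and (i) implies (iii) by \eqref{zeros}.
Under (iii), $K_Y$ extends to an entire function with $\re K_Y(s+it)\leq K_Y(s)$. By
\eqref{poi} and the Borel--Carath\'eodory inequality it is of exponential type. So (ii) follows
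from Lemma 1 and the next lemma, applied to $K=\theta K_Y$.\hfill$\Box$

\begin{lemma}
Let $K$ be an entire function of exponential type, real on $\mathbb R$, with $K(0)=0$ and
\be\label{ridge}
\re K(s+it)\leq K(s),\qquad s,t\in\mathbb R.
\ee
Then $\exp\{K(z)+cz^2/2\}$ is an mgf for all large $c$.
\end{lemma}
Inequality \eqref{ridge} is the ridge property of $e^K$ (see Linnik and Ostrovskii (1977)).

\medskip\noindent
{\it Proof of Lemma 3}. By \eqref{ridge}, $K''\geq 0$ on $\mathbb R$. Subtracting a linear
function, we may assume $K'(0)=0$, and also $K\not\equiv 0$. Then $K(s)$ is positive and
increasing for $s>0$. For real $s$ put
\[
\sigma^2=K''(s),\qquad h(t)=K(s+it)-K(s)-itK'(s),\qquad u(t)=-\re h(t).
\]
Note that $u\geq 0$ and $h(-t)=\overline{h(t)}$. By Lemma 2 with $c'=0$, it suffices to prove
that, uniformly in $s$,
\be\label{goal}
\sqrt{\sigma^2+c}\int_{-\infty}^\infty e^{h(t)-ct^2/2}\,dt\to\sqrt{2\pi}
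\quad\mbox{as }c\to\infty.
\ee

{\it Step 1: small $t$}. We use the reflection argument of Eremenko and Fryntov (2021), which
simplifies one of Michelen and Sahasrabudhe (2019). Let $|K(z)|\leq Ce^{B|z|}$, $B>0$. For
$\tau>0$ the harmonic function
\[
W_\tau(x+iy)=\re K(x+iy)-\re K(x+i(2\tau-y))
\]
is non-negative for $y=0$ and vanishes for $y=\tau$. If $\tau<\pi/B$, the
Phragm\'en--Lindel\"of theorem gives $W_\tau\geq 0$ for $0\leq y\leq\tau$. So
$\re K(x+iy)$ is non-increasing in $y\in[0,\pi/B)$, that is, $\im K'(x+iy)\geq 0$ there.

Put $\rho=\pi/(2B)$ and $K'(s+z)=\sum b_jz^j$, so that $b_1=\sigma^2$. Since
$|\sin j\phi|\leq j\sin\phi$ on $[0,\pi]$, we get the classical bound for typically real
functions,
\[
|b_j|\rho^j=\frac2\pi\Big|\int_0^\pi\im K'(s+\rho e^{i\phi})\sin j\phi\,d\phi\Big|
\leq j\rho\sigma^2,\qquad j\geq 1.
\]
With $\delta=\rho/8$, summation of the Taylor series gives
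\be\label{taylor}
|h(t)+\sigma^2t^2/2|\leq\sigma^2|t|^3/(4\delta),\qquad|t|\leq\delta.
\ee
Substitute $t=y/\sqrt{\sigma^2+c}$ in the part $|t|\leq\delta$ of \eqref{goal}. The exponent
differs from $-y^2/2$ by at most $\min\{y^2/4,|y|^3/(4\delta\sqrt c)\}$. So this part tends
to $\sqrt{2\pi}$ uniformly in $s$.

It remains to find $c_0$ and $C$ such that for all $s$
\be\label{tail}
\int_\delta^\infty e^{-u(t)-c_0t^2/2}\,dt\leq\frac{C}{1+\sigma}.
\ee
Indeed, the part $|t|\geq\delta$ of \eqref{goal} is then
$O(\sqrt c\,e^{-(c-c_0)\delta^2/2})$. For bounded $s$, \eqref{tail} is obvious. Since $K(-z)$
also satisfies the hypotheses, we need only consider $s\to+\infty$.

\medskip
{\it Step 2: the growth of $K$}. Let $r\geq 1$ and $M=\max\{K(r),K(-r)\}$. By \eqref{ridge},
$M-\re K$ is a non-negative harmonic function in the strip $|\re z|<r$. A point $iy$ with
$|y|\leq r^2$ is reached from $0$ in at most $2r+1$ steps of length at most $r/2$. Harnack's
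inequality gives $M-\re K(iy)\leq 3^{2r+1}M$, and its gradient form gives
$|K'(iy)|\leq 2\cdot 3^{2r+1}M/r$. Integrating, we obtain
\be\label{imag}
|K(iy)|\leq Ce^{C\sqrt{|y|}},\qquad y\in\mathbb R.
\ee

We now use a theorem of Cartwright and of Ahlfors and Heins (see Levin (1996), Lecture 16).
Let $K\not\equiv 0$ be entire of exponential type with
$\int(1+y^2)^{-1}\log^+|K(iy)|\,dy<\infty$, and let
$A=\limsup_{s\to+\infty}s^{-1}\log|K(s)|$. Then
\be\label{cart}
\log|K(z)|\leq A\re z+o(|z|)\quad\mbox{as }z\to\infty,\ \re z\geq 0,
\ee
and $\log|K(s)|=As+o(s)$ as $s\to+\infty$ outside a set of finite logarithmic measure.

The theorem applies by \eqref{imag}. Our $K(s)$ is positive and increasing, so $A\geq 0$ and
no exceptional set is needed:
\be\label{reg}
K(s)=e^{As+o(s)},\qquad s\to+\infty.
\ee
By \eqref{cart} and Cauchy's inequality, $1+\sigma\leq e^{(A+1)s/2}$ for large $s$. If
$c_0\geq A+1$, the range $t\geq\sqrt s$ therefore contributes at most $C/(1+\sigma)$ to
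\eqref{tail}. We are left with $\delta\leq t\leq\sqrt s$.

\medskip
{\it Step 3: the case $A=0$}. Put $\tau=(\delta+t)/2\leq\sqrt s$ and
$M_s=\max_{|y|\leq 2\sqrt s}|K(iy)|$. The harmonic function
\[
W_\tau(x+iy)+4M_se^{-x/\tau}\cos(y/\tau)
\]
is non-negative on the boundary of the half-strip $x>0$, $0<y<\tau$. By \eqref{cart} its
modulus there is at most $e^{o(x)}$, so it is non-negative inside. At the point $s+i\delta$
this reads
\[
u(t)\geq u(\delta)-4M_se^{-\sqrt s}.
\]
The last term tends to $0$ by \eqref{imag}, and $u(\delta)\geq\sigma^2\delta^2/4$ by
\eqref{taylor}. This proves \eqref{tail}.

\medskip
{\it Step 4: the case $A>0$}. Now $u$ may return to $0$, as it does for the Poisson law. We
show that all its low minima are as narrow as the one at $t=0$. This will follow from the
estimates
\be\label{wv}
K'(s+it)=O(K(s)),\qquad K''(s+it)=A^2K(s+it)+o(K(s)),
\ee
which hold as $s\to+\infty$, uniformly in $|t|\leq\sqrt s$. They are of the Wiman--Valiron
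type, but we need them with no exceptional set of $s$.

Fix $0<\eta<\min\{1,A/(2\pi)\}$ and put
\[
F(y)=K(s+it+iy)e^{-y^2/s},\qquad
\hat F(\lambda)=\frac1{2\pi}\int F(y)e^{-i\lambda y}\,dy.
\]
Move the line of integration to $\im y=-r$, where $|r|\leq s$. By \eqref{cart},
\[
|\hat F(\lambda)|\leq\exp\{As+(A-\lambda)r+r^2/s+o(s)\}
\]
uniformly in $\lambda,r,t$. Taking $r=\frac12\eta s\,{\rm sign}(\lambda-A)$ and using
\eqref{reg}, we get
\[
\int_{|\lambda-A|\geq\eta}(1+\lambda^2)|\hat F(\lambda)|\,d\lambda
\leq e^{As-\eta^2s/4+o(s)}=o(K(s)).
\]
Thus $F(y)=e^{iAy}G(y)+F_1(y)$, where $F_1,F_1',F_1''$ are $o(K(s))$ uniformly on
$\mathbb R$, and $G$ is the Fourier transform of an integrable function supported in
$[-\eta,\eta]$. In the supremum norm, Bernstein's inequality gives $\|G'\|\leq\eta\|G\|$ and
$\|G''\|\leq\eta^2\|G\|$.

Let $|G|$ attain its maximum at $y_1$. Choose $y_2$ with $|y_2-y_1|\leq\pi/A$ and
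$e^{iAy_2}G(y_1)=\|G\|$. By \eqref{ridge},
\[
K(s)\geq\re F(y_2)\geq(1-\pi\eta/A)\|G\|-o(K(s)).
\]
Hence $\|G\|\leq 3K(s)$ for large $s$. It follows that $F(0)$ and $F'(0)$ are $O(K(s))$ and
\[
|F''(0)+A^2F(0)|\leq(6A\eta+3\eta^2+o(1))K(s).
\]
Here $F(0)=K(s+it)$, $F'(0)=iK'(s+it)$ and $F''(0)=-K''(s+it)-2F(0)/s$. Since $\eta$ is
arbitrarily small, \eqref{wv} is proved.

Put $U=u/K(s)\geq 0$. By \eqref{wv}, $\sigma^2\sim A^2K(s)\to\infty$, and on $[0,\sqrt s]$
\[
|U'|\leq C_1,\qquad U''=A^2(1-U)+o(1),
\]
with $C_1$ independent of $s$. Cut $[0,\sqrt s]$ into intervals of length $1/(4C_1)$, the
last possibly shorter. On each such interval $I$, either $U\geq 1/4$ throughout or
$U\leq 1/2$ throughout. In the second case $U''\geq A^2/4$ on $I$, so
$U(t)\geq A^2(t-t_I)^2/8$, where $t_I$ minimizes $U$ on $I$. In both cases
\[
\int_Ie^{-u(t)}\,dt\leq C/\sqrt{K(s)}.
\]
Summing over $I$ with the weights $\max_Ie^{-c_0t^2/2}$ gives \eqref{tail}.\hfill$\Box$

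\section{Sharpness of the growth conditions}

Neither the bound in \eqref{var} nor the constant $B$ in \eqref{poi} may be replaced by a
function tending to infinity, however slowly.

\begin{theorem}
Let $\omega$ be a positive function on $[0,\infty)$ increasing to infinity.\\
(a) There is a $Y$ with $K_Y''(s)\leq\omega(|s|)$ for large $|s|$ such that all zeros of
$\Phi_Y$ have even multiplicity, but \eqref{two} is not solvable for $\theta=1/2$.\\
(b) There is a $Y$ with $K_Y(s)\leq Ce^{|s|\omega(|s|)}$ such that $\Phi_Y$ has no zeros and
\eqref{two} is solvable for every $\theta\geq 1$, but for no $\theta\in(0,1/4)$.
\end{theorem}
{\it Proof of Theorem 3(a)}. Take $P$ from \eqref{P} and put $L(x)=\log P(e^x)$. Then
$0\leq L''(x)\leq Ce^{-|x|}$. For numbers $s_1\geq 2$, $s_{j+1}\geq s_j+2$, the product
\[
\Phi_Y(z)=\prod_{j\geq 1}\Big(\frac{P(e^{j(z-s_j)})}{P(e^{-js_j})}\Big)^2
\]
converges locally uniformly. Each factor is an mgf, so $\Phi_Y$ is an mgf. It is also the
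square of an entire function. We have
\[
K_Y''(s)=2\sum_jj^2L''(j(s-s_j)).
\]
The terms with $|s-s_j|\geq 1$ add up to at most an absolute constant. There is at most one
other term, and it is $O(j^2)$. So the required bound on $K_Y''$ holds if the $s_j$ grow fast
enough.

Suppose $X$ is a solution for $\theta=1/2$. By Lemma 1, $K_X(s)=K_Y(s)/2+cs^2/2+\mu s$.
Tilting, centering and rescaling $X$ shows that
\[
K_X(s_j+x/j)-K_X(s_j)-xK_X'(s_j)/j
\]
is the logarithm of an mgf in the variable $x$. For $|x|\leq j$ its second derivative is
$L''(x)+O(j^{-2})$. So it converges to $L(x)-L(0)-2x$, and by the continuity theorem
$e^{-2x}P(e^x)/P(1)$ is an mgf. This is impossible, since $P$ has a negative
coefficient.\hfill$\Box$

\medskip
Part (b) is proved by an inductive construction. Call a real polynomial $Q$ of degree
$D\geq 2$ {\it good} if $Q(0)=0$, the coefficients of $w^D$ and $w^{D-1}$ are positive, and
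all Taylor coefficients of $e^{\theta Q}$ are positive for every $\theta\in[1,2]$.

Given a good $Q$, put $N=3D+1$ and $\zeta=e^{2\pi i/N}$. Let $q$ be the polynomial of degree
less than $N$ with
\[
q(1)=0,\qquad q(\zeta)=q(\zeta^{-1})=-\log 4,\qquad q(\zeta^k)=-N\quad(2\leq k\leq N-2).
\]
Its coefficients are real. For $r>0$ write $v=(w/r)^N$, $\Lambda=r^{3D}$, and define
\[
Q_r(w)=(1-v)^2Q(w)+\Lambda(v+v^2+v^3+v^4)+v\,q(w/r).
\]
This polynomial has degree $4N$ and a positive leading coefficient, and $Q_r\to Q$
coefficientwise as $r\to\infty$. The factor $(1-v)^2$ removes $Q$ at the points $r\zeta^k$,
so that
\be\label{roots}
Q_r(r\zeta^k)-Q_r(r)=q(\zeta^k).
\ee

\begin{lemma}
If $Q$ is good and $r$ is large enough, all Taylor coefficients of $e^{\theta Q_r}$ are
positive for every $\theta\in[1,2]$.
\end{lemma}
{\it Proof of Lemma 4}. Otherwise there is a sequence of triples $(r,\theta,l)$, with
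$r\to\infty$ and $\theta\in[1,2]$, for which the coefficient of $w^l$ is not positive. All
limits below are along this sequence. Since $Q_r\to Q$ and $Q$ is good, $l\to\infty$.

Choose $\rho>0$ with $\theta\rho Q_r'(\rho)=l$. Then $\rho\to\infty$. Passing to a
subsequence, assume that $\lambda=(\rho/r)^N$ converges in $[0,\infty]$. Note that
\be\label{rho}
\rho^D\leq r^D(1+\lambda)^{1/3}.
\ee
By Cauchy's formula, the coefficient of $w^l$ has the sign of
\[
\int_{-\pi}^\pi e^{\theta h(t)}dt,\qquad
h(t)=Q_r(\rho e^{it})-Q_r(\rho)-it\rho Q_r'(\rho).
\]

On $|w|=\rho$ every monomial of $(v^2-2v)Q(w)+vq(w/r)$ is $O(\rho^D(\lambda+\lambda^2))$,
which is $o(\Lambda(\lambda+\lambda^4))$ by \eqref{rho}. If $\alpha$ is the leading
coefficient of $Q$, it follows that
\[
\sigma^2:=-h''(0)\sim\alpha D^2\rho^D+N^2\Lambda\sum_{k=1}^4k^2\lambda^k\to\infty,
\qquad|h'''(t)|\leq C\sigma^2.
\]
As in Step 1 above, for a small fixed $\delta\in(0,\pi/N)$ we get
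$\sigma\sqrt\theta\int_{-\delta}^\delta e^{\theta h}dt\to\sqrt{2\pi}$. With $u=-\re h$, a
contradiction will follow from
\be\label{off}
\limsup\ \sigma\sqrt\theta\int_{\delta\leq|t|\leq\pi}e^{-\theta u(t)}dt<\sqrt{2\pi}.
\ee

Put $\chi=|e^{iNt}-1|$. Then
\[
u=(1-\lambda)^2u_0+u_1+u_2+O\big(\rho^D(\lambda+\lambda^2)\chi\big),
\]
where
\begin{align*}
u_0&=Q(\rho)-\re Q(\rho e^{it}),\\
u_1&=\Lambda\sum_{k=1}^4\lambda^k(1-\cos kNt),\\
u_2&=\lambda q(\rho/r)-\lambda\re\{e^{iNt}q(\rho e^{it}/r)\}=O((1+\lambda)^2).
\end{align*}
We have $u_1\geq\Lambda(\lambda+\lambda^3)\chi^2/4$. For $\lambda\leq 1$ the term $k=1$
suffices, and for $\lambda\geq 1$ one also uses $\chi\leq|e^{3iNt}-1|+|e^{4iNt}-1|$. By the
inequality between the arithmetic and geometric means, the remainder in the formula for $u$
is thus at most $u_1/2+C\rho^{2D}\lambda/\Lambda$ in modulus. With \eqref{rho} this gives
\be\label{low}
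u\geq(1-\lambda)^2u_0+u_1/2+u_2-Cr^{-D}(1+\lambda)^2.
\ee
Since the two highest coefficients of $Q$ are positive, $u_0\geq\rho/C$ on
$\delta\leq|t|\leq\pi$ for large $\rho$.

Suppose $\lim\lambda\neq 1$. Then $(1-\lambda)^2\geq(1+\lambda)^2/C$, and \eqref{low} gives
$u\geq\rho/C$ on this range. Since $\sigma^2=O(\rho^{4N})$, the upper limit in \eqref{off} is
$0$.

Suppose $\lambda\to 1$. Then on the same range
\[
u(t)\geq u_1(t)/2-\re\{e^{iNt}q(e^{it})\}-o(1).
\]
The function $u_1/\Lambda$ converges, with its derivatives, to $\sum_{k=1}^4(1-\cos kNt)$.
Both vanish only at the multiples of $2\pi/N$, and at these points
$u_1''\sim 30N^2\Lambda\sim\sigma^2$. By Laplace's method and $\theta\geq 1$, the upper limit
in \eqref{off} is at most
\[
\sqrt{2\pi}\cdot\sqrt2\sum_{k=1}^{N-1}e^{q(\zeta^k)}
\leq\sqrt{2\pi}\cdot\sqrt2\,(1/2+Ne^{-N}).
\]
This is less than $\sqrt{2\pi}$ because $N\geq 7$.\hfill$\Box$

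\medskip\noindent
{\it Proof of Theorem 3(b)}. Start with the good polynomial $Q^{(1)}=w+w^2$ and $r_0=1$. Given
a good $Q^{(j)}$, let $N_j$ be the corresponding $N$ and set
\[
Q^{(j+1)}(w)=Q^{(j)}_{r_j}(w)+\ep_jw^{4N_j+1}.
\]
By Lemma 4 this polynomial is good for large $r_j$ and any $\ep_j>0$. The difference
$\Delta_j=Q^{(j+1)}-Q^{(j)}$ has degree $4N_j+1$, and its coefficients can be made arbitrarily
small. So we can choose first $r_j>r_{j-1}+1$ and then $\ep_j\leq 2^{-j}r_j^{-4N_j-1}$ such
that
\[
|\Delta_j(w)|\leq 2^{-j}\quad(|w|\leq r_{j-1}),\qquad
|\Delta_j(e^s)|\leq 2^{-j}e^{s\omega(s)}\quad(s\geq 0).
\]
The $Q^{(j)}$ converge to an entire function $Q_\infty$, and
\be\label{close}
|Q_\infty(w)-Q^{(j)}_{r_j}(w)|\leq 2^{1-j},\qquad|w|=r_j.
\ee
The Taylor coefficients of $e^{\theta Q_\infty}$ are non-negative for $\theta\in[1,2]$, and
hence, by multiplication, for all $\theta\geq 1$. Define $Y$ by
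$K_Y(z)=Q_\infty(e^z)-Q_\infty(1)$. Then $\Phi_Y$ has no zeros and $K_Y$ has the stated growth.
By Lemma 1 with $c=0$, \eqref{two} is solvable for all $\theta\geq 1$.

Let $X$ be a solution for some $\theta>0$. Let $\varphi_j$ be the characteristic function of
its law tilted by the weight $r_j^x$. By Lemma 1,
\[
|\varphi_j(t)|=\exp\{\theta\re[Q_\infty(r_je^{it})-Q_\infty(r_j)]-ct^2/2\}.
\]
Take $t_j=2\pi/N_j\to 0$. By \eqref{roots} and \eqref{close},
$|\varphi_j(t_j)|\to 4^{-\theta}$ and $\varphi_j(2t_j)\to 0$. Every characteristic function
satisfies $|\varphi(2t)|\geq 2|\varphi(t)|^2-1$. Hence $2\cdot 16^{-\theta}\leq 1$, that is,
$\theta\geq 1/4$.\hfill$\Box$

\section*{References}
\begingroup
\setlength{\parindent}{0pt}
\setlength{\parskip}{6pt}

Fekete, M., P\'olya, G. \"Uber ein Problem von Laguerre. {\it Rend. Circ. Mat. Palermo},
{\bf 34} (1912), 89--120.

L\'evy, P. Sur les exponentielles de polyn\^omes et sur l'arithm\'etique des produits de lois
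de Poisson. {\it Ann. Sci. \'Ecole Norm. Sup.}, {\bf 54} (1937), 231--292.

Ostrovskii, I. V. On the application of a law established by Wiman and Valiron to the
investigation of characteristic functions of probability laws. {\it Soviet Math. Dokl.},
{\bf 3} (1962), 433--437.

Kagan, A. M., Linnik, Yu. V., Rao, C. R. On a characterization of the normal law based on a
property of the sample average. {\it Sankhy\=a}, {\bf A 27} (1965), 405--406.

Lukacs, E. {\it Characteristic Functions}, 2nd ed., Griffin, London (1970).

Linnik, Yu. V., Ostrovskii, I. V. {\it Decomposition of Random Variables and Vectors}, Amer.
Math. Soc., Providence (1977).

Diamond, H. G., Ess\'en, M. Functions with non-negative convolutions. {\it J. Math. Anal.
Appl.}, {\bf 63} (1978), 463--489.

J\o rgensen, B. Exponential dispersion models. {\it J. Roy. Statist. Soc.}, {\bf B 49} (1987),
127--162.

Levin, B. Ya. {\it Lectures on Entire Functions}, Amer. Math. Soc., Providence (1996).

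Katkova, O. M., Vishnyakova, A. M. A continual analogue of a theorem by M. Fekete and
G. P\'olya. Preprint, Kharkov State University (2001).

Kagan, A. M. The KLR-theorem revisited. arXiv:1902.06800 (2019).

Michelen, M., Sahasrabudhe, J. Central limit theorems and the geometry of polynomials.
arXiv:1908.09020 (2019).

Eremenko, A., Fryntov, A. Stability in the Marcinkiewicz theorem. arXiv:2106.14078 (2021).

Bobkov, S. G., Chistyakov, G. P., G\"otze, F. Strictly subgaussian probability distributions.
arXiv:2308.01749 (2023).

\endgroup
\end{document}
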